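\documentclass[11pt, onecolumn, journal,compsoc]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{A short convergence proof for the ITKM dictionary learning algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand\ip[2]{\langle #1, #2\rangle}
\newcommand\eps{\varepsilon}
\newcommand\epst{{\tilde\eps}}
\newcommand\epsmin{\eps_{\mu,\rho}}
\newcommand\signop{\operatorname{sign}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\I}{{\mathbb{I}}}
\renewcommand{\P}{{\mathbb{P}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}

\begin{document}

\maketitle

\begin{abstract}
We give one short proof of Schnass's local convergence theorems for the two iterative thresholding and K means algorithms, ITKsM and ITKrM. The convergence radius, limiting error, number of iterations and failure probability are at least as good as the original ones, constants included. The proof for ITKsM consists of one subgaussian tail bound and one application of Bernstein's inequality. For ITKrM we add a norm bound for an averaged projection, which replaces the perturbation theory of projections. We also make explicit an upper bound on the target error which the original proofs use tacitly, and show by an example that it cannot be dropped.
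\end{abstract}

\section{Introduction}\label{sec:intro}

In dictionary learning one observes signals $y_1,\ldots,y_N\in\R^d$ and looks for a matrix $\Phi=(\phi_1,\ldots,\phi_K)$ with unit norm columns, the atoms, such that
\begin{align*}
y_n\approx \Phi x_n \quad\mbox{with}\quad x_n \mbox{ sparse}.
\end{align*}
The problem goes back to Olshausen and Field, \cite{olsfield96}. In practice it is usually attacked by alternating between an estimate of the coefficients and an update of the atoms, as in K-SVD, \cite{ahelbr06}. For signals drawn from a random sparse model, local convergence of alternating schemes was proved in \cite{aganjaneta13, argemamo15}, for sparsity levels $S$ at most of the order of the inverse coherence $\mu^{-1}$.

Schnass, \cite{sc15}, reached sparsity levels of order $\mu^{-2}/\log K$ with two very cheap schemes. Both estimate the support by thresholding and then average either signals (ITKsM) or residuals (ITKrM). Her Theorems~3.2 and 4.2 say that $O(K\log K\,\epst^{-2})$ signals per iteration bring the error down to $\epst$, from any initialisation within distance $O(1/\sqrt{\log K})$, respectively $O(1/\sqrt{\max\{S,\log K\}})$. The proofs split the empirical update into three, respectively five, sums, each with its own concentration estimate. They use eight auxiliary statements, several estimates from \cite{sc14, sc14b}, a Neumann series expansion of perturbed projections and Tropp's theorem on random subdictionaries, \cite{tr08}. Later work has widened the scope of this analysis. Schnass and Teixeira, \cite{scte18}, reuse its lemmata for compressed thresholding, and Pali and Schnass, \cite{pasc18}, refine its decomposition to find larger contractive regions. Other algorithms are treated by Ruetz and Schnass, \cite{rusc23}, and, for orthonormal dictionaries and binary coefficients, by Christie et al., \cite{chmo26}. We know of no shorter proof of the two theorems than the original one.

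In this paper we prove both theorems by a common argument. From \cite{sc15} we keep the comparison with an oracle that knows the true support and signs, and from \cite{scva07, sc14b} the use of the random signs to control thresholding. The savings come from three observations.
\begin{itemize}
\item The response of an atom differs from the true coefficient by a single subgaussian variable, and the rare thresholding errors only perturb the first two moments of a summand. So there is no need to count errors or to split the empirical sum.
\item If the current error is $\eta$, we can weight the direction of the true atom by $\eta$, since normalisation removes errors in this direction. In the weighted norm one application of Bernstein's inequality controls both the length and the direction of the update.
\item The bias of the oracle version of ITKrM is a positive semidefinite matrix applied to the current error. It therefore suffices to bound a quadratic form, and projections onto true and perturbed atoms never have to be compared.
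\end{itemize}
Beyond the subgaussian tail bound, the proofs quote only the vector Bernstein inequality and, for ITKrM, the matrix Chernoff inequality.

Section~\ref{sec:notations} fixes notation. Section~\ref{sec:itksm} contains the signal model, the common argument and the result for ITKsM. Section~\ref{sec:itkrm} treats ITKrM, and Section~\ref{sec:discussion} concludes. The two lemmata we need are proved in Appendix~\ref{app:prob}, and the example concerning large target errors is in Appendix~\ref{app:example}.

\section{Notations and Conventions}\label{sec:notations}

We mostly follow \cite{sc15}. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, $^\star$ for the transpose, $\I$ for the identity and $e_k$ for the standard basis vectors. We set $\chi(I,k)=1$ if $k\in I$ and $\chi(I,k)=0$ otherwise.

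A {\bf dictionary} is a $d\times K$ matrix with unit norm columns. The generating dictionary $\Phi$ has {\bf coherence} $\mu=\max_{j\neq k}|\ip{\phi_j}{\phi_k}|$ and {\bf upper frame constant} $B\geq\|\Phi\|^2\geq 1$. The lower frame constant plays no role. For a dictionary $\Psi$, the submatrix with columns indexed by $I$ is $\Psi_I$, the orthogonal projection onto their span is $P(\Psi_I)$, and $Q(\Psi_I)=\I-P(\Psi_I)$. As in \cite{sc15}, the input dictionary is taken to be ordered and signed so as to match $\Phi$, and the {\bf distance} is
\begin{align*}
d(\Psi,\Phi)=\max_k\|\psi_k-\phi_k\|.
\end{align*}

A real random variable $X$ is {\bf subgaussian} with parameter $s$ if $\E e^{tX}\leq e^{t^2s^2/2}$ for all real $t$. Then $\P(|X|\geq t)\leq 2e^{-t^2/(2s^2)}$ for $t>0$. A random sign has parameter $1$, and squared parameters add over independent summands.

\section{Dictionary Learning via ITKsM}\label{sec:itksm}

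The first algorithm, introduced in \cite{sc14b}, replaces each atom by the signed mean of the signals that select it.

\begin{algorithm}[ITKsM one iteration]
The input is a dictionary $\Psi$ and signals $y_1,\ldots,y_N$.
\begin{itemize}
\item Let $I^t_n$ consist of the $S$ indices $k$ for which $|\ip{\psi_k}{y_n}|$ is largest.
\item Form the means
\begin{align}\label{update}
\bar\psi_k=\frac1N\sum_n \chi(I^t_n,k)\,\signop(\ip{\psi_k}{y_n})\, y_n .
\end{align}
\item Return the dictionary $\bar\Psi$ with atoms $\bar\psi_k/\|\bar\psi_k\|$.
\end{itemize}
\end{algorithm}
Ties and vanishing means may be handled by any fixed rule.

\subsection{Signal Model}

The training signals are independent copies of
\begin{align}\label{model}
y=\frac{\Phi x+r}{\sqrt{1+\|r\|^2}},\qquad x(j)=\sigma(j)\,c(p(j)),
\end{align}
where $c,p,\sigma,r$ are independent. The sequence $c(1)\geq\ldots\geq c(K)\geq0$ is random with $\|c\|=1$. The permutation $p$ and the signs $\sigma\in\{-1,1\}^K$ are uniformly distributed. The noise $r$ is such that $\ip{v}{r}$ is subgaussian with parameter $\rho$ for every unit vector $v$, which implies $\E\|r\|^2\leq d\rho^2$. The coefficients are $S$-sparse with absolute gap $\beta_S>0$ and relative gap $\Delta_S\in(0,1]$, meaning that almost surely
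\begin{align}\label{gap}
g:=c(S)-c(S+1)\geq\max\{\beta_S,\ \Delta_S\,c(1)\}.
\end{align}
This is the model of \cite{sc15}, and it is assumed in all statements below. The generating support is $I=p^{-1}(\{1,\ldots,S\})$, and $\E_k$ denotes expectation conditional on $k\in I$. The results involve the statistics
\begin{align*}
\gamma_{1,S}=\E\sum_{j\leq S}c(j),\qquad \gamma_{2,S}=\E\sum_{j\leq S}c(j)^2,\qquad C_r=\E\frac{1}{\sqrt{1+\|r\|^2}},
\end{align*}
and in the proofs we abbreviate
\begin{align*}
m=\frac{C_r\gamma_{1,S}}{K}\leq\frac{\sqrt S}{K}\qquad\mbox{and}\qquad M=\sqrt{B+1}.
\end{align*}
The Cauchy-Schwarz inequality gives $\|y\|\leq M$. Moreover, for any bounded matrix $T$ depending only on $I$,
\begin{align}
\E\big(\chi(I,k)\,\sigma(k)\,Ty\big)&=m\,\E_k(T)\,\phi_k,\label{first}\\
\E_\sigma\|Ty\|^2&=\frac{\sum_j c(p(j))^2\|T\phi_j\|^2+\|Tr\|^2}{1+\|r\|^2}.\label{second}
\end{align}
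Indeed, averaging over the signs removes the mixed terms in \eqref{second}. In \eqref{first} it leaves $\chi(I,k)\,c(p(k))\,T\phi_k/\sqrt{1+\|r\|^2}$. Here $\P(k\in I)=S/K$, and given $I\ni k$ the index $p(k)$ is uniform on $\{1,\ldots,S\}$.

\subsection{Convergence Analysis of ITKsM}

Define the limiting error and the radius
\begin{align*}
\epsmin=\frac{8K^2\sqrt{B+1}}{C_r\gamma_{1,S}}\exp\left(\frac{-\beta_S^2}{98\max\{\mu^2,\rho^2\}}\right),
\qquad
R=\frac{\Delta_S}{\sqrt{98B\log\left(\frac{1060K^2(B+1)}{\Delta_SC_r\gamma_{1,S}}\right)}},
\end{align*}
with $\epsmin=0$ if $\mu=\rho=0$. Since the logarithm exceeds $1$ and $M^2\leq 2B$, we have $MR\leq1/7$.

\begin{theorem}\label{th:itksm}
Let the target error $\epst>0$ satisfy $2\epsmin\leq\epst\leq2R$, and let $d(\Psi,\Phi)\leq R$. Starting from $\Psi$, run $L\geq4\log(\epst^{-1})$ iterations of ITKsM, drawing $N$ new signals for each. Then the output $\tilde\Psi$ satisfies $d(\tilde\Psi,\Phi)\leq\epst$, except with probability at most
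\begin{align*}
2LK\exp\left(\frac{-C_r^2\gamma_{1,S}^2N\epst^2}{132\,SK}\right).
\end{align*}
\end{theorem}

We first compare this with \cite[Theorem~3.2]{sc15}, which corresponds to $L=6\lceil\log(\epst^{-1})\rceil$. There the radius is smaller than $R$, the target error has to be at least $4\epsmin$, and the failure probability has $3LK$ and $200$ in place of $2LK$ and $132$. For flat coefficients, $c(1)=\ldots=c(S)=1/\sqrt S$, and $B,C_r$ of order one, we recover the radius $O(1/\sqrt{\log K})$ and, up to $\log\log$ factors, the batch size $O(K\log K\,\epst^{-2})$.

The condition $\epst\leq2R$ is not printed in \cite{sc15}, but a stronger one is used in the proof. One iteration is shown there to turn an error $\eps$ into at most $0.83\max\{\eps,\epst\}$, and repeating this step requires $0.83\,\epst$ to be within the radius. With no upper bound on $\epst$ the statement is false, see Appendix~\ref{app:example}. An analogous condition is stated explicitly in \cite{rusc23}.

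We now analyse one iteration, in a form that also covers ITKrM. Suppose that in \eqref{update} the last factor $y_n$ is replaced by $T_k(I^t_n)\,y_n$, where the $T_k(J)$, for $|J|=S$ and $k\in J$, are orthogonal projections determined by $\Psi$. For ITKsM they all equal $\I$. An oracle knowing the generating support and signs would use the summand
\begin{align*}
u_k=\chi(I,k)\,\sigma(k)\,T_k(I)\,y .
\end{align*}

\begin{proposition}\label{prop:step}
Let $\eta>0$, $\epsmin\leq\eta\leq R$ and $d(\Psi,\Phi)\leq\eta$. Put $D_k=Q(\phi_k)+\eta P(\phi_k)$ and assume that for all $k$
\begin{align}\label{oracle}
\|\E u_k-m\phi_k\|\leq\frac{m\eta}{3}\qquad\mbox{and}\qquad\E\|D_ku_k\|^2\leq V.
\end{align}
Then $d(\bar\Psi,\Phi)\leq3\eta/4$, except with probability at most
\begin{align}\label{stepprob}
2K\exp\left(\frac{-Nm^2\eta^2}{32V+6Mm\eta}\right).
\end{align}
\end{proposition}

\begin{proof}
Fix $k$. The vector $\bar\psi_k$ is the mean of $N$ independent copies of a vector $v$. Both $v$ and $u_k$ have norm at most $M$, and by Lemma~\ref{lem:thresh} they agree except with probability $m\eta/(120M)$. As $\|D_k\|\leq1$, it follows that
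\begin{align*}
\|\E v-\E u_k\|\leq\frac{m\eta}{60}\qquad\mbox{and}\qquad\E\|D_kv\|^2\leq V+\frac{Mm\eta}{120}.
\end{align*}
Apply Bernstein's inequality, Theorem~\ref{th:bernstein}, to $D_kv$ with $t=m\eta/4$, and take a union bound over $k$. Except with probability \eqref{stepprob}, we get for all $k$
\begin{align*}
\|D_k(\bar\psi_k/m-\phi_k)\|\leq\Big(\frac14+\frac1{60}+\frac13\Big)\eta=\frac35\,\eta.
\end{align*}
Write $\bar\psi_k/m=(1+a)\phi_k+\eta z$ with $z\perp\phi_k$. The last inequality says that $a^2+\|z\|^2\leq9/25$. Hence $1+a>0$, and $4\|z\|-3a\leq3$ by Cauchy-Schwarz. So the angle between $\bar\psi_k$ and $\phi_k$ is acute, with tangent $\eta\|z\|/(1+a)\leq3\eta/4$. The distance between $\bar\psi_k/\|\bar\psi_k\|$ and $\phi_k$ is at most this angle, and thus at most its tangent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:itksm}]
\emph{Step 1:} Let $\epst/2\leq\eta\leq R$ and consider an input within distance $\eta$ of $\Phi$. By \eqref{first} and \eqref{second} with $T=\I$ we have $\E u_k=m\phi_k$ and $\E\|u_k\|^2=S/K$. So \eqref{oracle} holds with $V=S/K$, and $M\eta\leq1/7$ gives $32V+6Mm\eta\leq33S/K$. One iteration therefore ends within distance $3\eta/4$, except with probability $2K\exp(-C_r^2\gamma_{1,S}^2N\epst^2/(132SK))$.

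\emph{Step 2:} Let $\eta_j=\max\{\epst/2,(3/4)^jR\}$, so that $\eta_0=R$ and $\epst/2\leq\eta_j\leq R$. Each batch is independent of the current dictionary, so Step~1 applies conditionally on the past. By induction the $j$-th iterate is within distance $\eta_j$ for all $j\leq L$, except with $L$ times the probability above. Finally $\eta_L\leq\epst$, because $(3/4)^4<1/e$.
\end{proof}

For very sparse noiseless signals the limiting error disappears.

\begin{corollary}\label{cor:itksm}
If $r=0$, $c(S+1)=0$ almost surely and $\Delta_S>2\mu S$, then Theorem~\ref{th:itksm} holds with $\epsmin$ replaced by $0$ and with $\Delta_S$ replaced by $\Delta_S-2\mu S$ in $R$.
\end{corollary}
\begin{proof}
We still have $MR\leq1/7$. Otherwise $\epsmin$ and $R$ enter only through Lemma~\ref{lem:thresh}, whose part (b) covers this case.
\end{proof}

\section{Dictionary Learning via ITKrM}\label{sec:itkrm}

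The second algorithm, introduced in \cite{sc15}, lowers the variance by removing the contribution of the other selected atoms before averaging.

\begin{algorithm}[ITKrM one iteration]
Proceed as in ITKsM, but with the means
\begin{align*}
\bar\psi_k=\frac1N\sum_n\chi(I^t_n,k)\,\signop(\ip{\psi_k}{y_n})\,\big[Q(\Psi_{I^t_n})+P(\psi_k)\big]y_n .
\end{align*}
\end{algorithm}
For $k\in J$ the matrix $T_k(J)=Q(\Psi_J)+P(\psi_k)$ is an orthogonal projection, so we are in the setting of Proposition~\ref{prop:step}.

\subsection{Convergence Analysis of ITKrM}

Let $\xi=1-\gamma_{2,S}+d\rho^2$, which bounds the expected energy of approximation error and noise, and let $R'=\min\{R,1/(32\sqrt S)\}$.

\begin{theorem}\label{th:itkrm}
Assume that $S\leq K/(98B)$ and $\mu^2S\log S\leq1/250$. Let the target error $\epst>0$ satisfy $2\epsmin\leq\epst\leq2R'$, and let $d(\Psi,\Phi)\leq R'$. Starting from $\Psi$, run $L\geq4\log(\epst^{-1})$ iterations of ITKrM, drawing $N$ new signals for each. Then the output $\tilde\Psi$ satisfies $d(\tilde\Psi,\Phi)\leq\epst$, except with probability at most
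\begin{align*}
2LK\exp\left(\frac{-C_r^2\gamma_{1,S}^2N\epst^2}{K\max\{S,B+1\}\,(32\epst+256\xi)}\right).
\end{align*}
\end{theorem}

The statement in \cite[Theorem~4.2]{sc15} corresponds to $L=12\lceil\log(\epst^{-1})\rceil$. Its radius is at most $R'$, it requires $8\epsmin\leq\epst\leq\xi$, and its failure probability has $5LK$ and $576(\epst+\xi)$ in place of $2LK$ and $32\epst+256\xi$. Its hypothesis $K\exp(-1/(4741\mu^2S))\leq1/(48(B+1))$ implies $\mu^2S\log K\leq1/4741$, and hence ours. The remark on large target errors applies again, with $0.92$ in place of $0.83$.

\begin{proof}
\emph{Step 1:} Let $\epst/2\leq\eta\leq R'$ and $d(\Psi,\Phi)\leq\eta$. We check \eqref{oracle}. The matrix $\Pi_k=\E_kP(\Psi_I)-P(\psi_k)$ annihilates $\psi_k$, so \eqref{first} gives
\begin{align}\label{bias}
\E u_k-m\phi_k=-m\,\Pi_k\phi_k=m\,\Pi_k(\psi_k-\phi_k).
\end{align}
By Lemma~\ref{lem:proj} we have $\|\Pi_k\|\leq1/3$, which proves the first condition.

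For the second, note that $\|D_k\psi_k\|\leq\|D_k\phi_k\|+\|\psi_k-\phi_k\|\leq2\eta$, and therefore
\begin{align*}
\|D_ku_k\|^2\leq\chi(I,k)\big(2\|Q(\Psi_I)y\|^2+8\eta^2\|y\|^2\big).
\end{align*}
For $j\in I$ we have $\|Q(\Psi_I)\phi_j\|=\|Q(\Psi_I)(\phi_j-\psi_j)\|\leq\eta$. Thus \eqref{second} yields $\E_k\|Q(\Psi_I)y\|^2\leq\eta^2+\xi$ and $\E_k\|y\|^2=1$, and we may take $V=(10\eta^2+2\xi)S/K$.

Put $W=\max\{S,B+1\}$. From $Mm\leq W/K$ and $\eta\leq1/32$ we get $32V+6Mm\eta\leq(16\eta+64\xi)W/K$. Since $\eta^2/(16\eta+64\xi)$ increases with $\eta$,
\begin{align*}
\frac{m^2\eta^2}{32V+6Mm\eta}\geq\frac{C_r^2\gamma_{1,S}^2\,\eta^2}{KW(16\eta+64\xi)}\geq\frac{C_r^2\gamma_{1,S}^2\,\epst^2}{KW(32\epst+256\xi)}.
\end{align*}

\emph{Step 2:} Iterate Proposition~\ref{prop:step} as in the proof of Theorem~\ref{th:itksm}, with $R'$ in place of $R$.
\end{proof}

For exactly sparse noiseless signals we have $\xi=0$, and the proof of Corollary~\ref{cor:itksm} gives the following.

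\begin{corollary}\label{cor:itkrm}
Under the additional assumptions of Corollary~\ref{cor:itksm}, and with the same replacements, Theorem~\ref{th:itkrm} holds with failure probability $2LK\exp\big(-\gamma_{1,S}^2N\epst/(32K\max\{S,B+1\})\big)$.
\end{corollary}

The two corollaries give the same dependence of the sample size on $\epst$ as \cite[Corollaries~3.3 and 4.3]{sc15}. We have not tried to match the exact hypotheses of these secondary results.

\section{Discussion}\label{sec:discussion}

We have reduced the local convergence of both ITKM algorithms to the two conditions \eqref{oracle} on a single oracle summand. For signal means the bias vanishes and the second moment is $S/K$. For residual means the weighted second moment drops to the order of $(\eta^2+\xi)S/K$, at the price of the bias \eqref{bias}. This is the whole difference between the two algorithms as far as the local theory is concerned.

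The radius $1/(32\sqrt S)$ and the extra conditions on $S$ are needed essentially only to bound $\|\Pi_k\|$. A bound on this matrix that remains valid along the iteration at larger distances would therefore enlarge the convergence radius of ITKrM. For a single iteration and well-behaved inputs, contraction at such distances is known from \cite{pasc18}.

\appendices

\section{Probability Estimates \& Technicalities}\label{app:prob}

We first state the two standard inequalities that we use.

\begin{theorem}[Vector Bernstein, \cite{pi94}]\label{th:bernstein}
Let $v_1,\ldots,v_N$ be independent copies of a random vector $v\in\R^d$ with $\|v\|\leq M$ and $\E\|v\|^2\leq V$. Then for $t>0$
\begin{align*}
\P\Big(\Big\|\frac1N\sum_nv_n-\E v\Big\|\geq t\Big)\leq2\exp\left(\frac{-Nt^2}{2V+4Mt/3}\right).
\end{align*}
\end{theorem}
This is \cite[Theorem~3.4]{pi94} for the increments $v_n-\E v$, which are bounded by $2M$, combined with $(1+s)\log(1+s)-s\geq s^2/(2+2s/3)$.

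\begin{theorem}[Matrix Chernoff, \cite{tr15}]\label{th:chernoff}
Let $H_1,\ldots,H_n$ be positive semidefinite $s\times s$ matrices of norm at most $b$, and let $\Lambda$ be a uniformly random $\ell$-subset of $\{1,\ldots,n\}$. Then
\begin{align*}
\E\Big\|\sum_{i\in\Lambda}H_i\Big\|\leq(e-1)\,\frac\ell n\,\Big\|\sum_{i=1}^nH_i\Big\|+b\log s.
\end{align*}
\end{theorem}
For $\ell$ draws with replacement this is \cite[Theorem~5.1.1]{tr15} with $\theta=1$. The version above follows by Hoeffding's comparison argument, \cite{ho63, grne10}: complete the set of drawn indices uniformly to an $\ell$-set $\Lambda$, note that given $\Lambda$ each of its members has been drawn once on average, and apply Jensen's inequality.

\begin{lemma}\label{lem:thresh}
(a) Let $\eta>0$, $\epsmin\leq\eta\leq R$ and $d(\Psi,\Phi)\leq\eta$. Except with probability at most $m\eta/(120M)$, thresholding $y$ with $\Psi$ selects $I$, and $\signop(\ip{\psi_k}{y})=\sigma(k)$ for all $k\in I$.\\
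(b) If $r=0$, $c(S+1)=0$ almost surely and $\Delta':=\Delta_S-2\mu S>0$, the same holds with $\epsmin$ replaced by $0$ and with $\Delta_S$ replaced by $\Delta'$ in $R$.
\end{lemma}

\begin{proof}
(a) Support and signs are correct as soon as, for every $k$, the variable
\begin{align*}
X_k=\ip{\psi_k}{\Phi x+r}-x(k)=\ip{\Phi^\star\phi_k-e_k}{x}+\ip{\Phi^\star(\psi_k-\phi_k)}{x}+\ip{\psi_k}{r}
\end{align*}
has modulus less than half the gap $g$. Put
\begin{align*}
h=\max\Big\{\frac{\mu}{\beta_S},\frac{\rho}{\beta_S},\frac{\sqrt B\eta}{\Delta_S}\Big\}\qquad\mbox{and}\qquad\theta=e^{-1/(98h^2)},
\end{align*}
and condition on $c$ and $p$. The first two terms of $X_k$ together form a linear combination of the signs $\sigma(j)$. Its coefficient vector has norm at most $\mu+c(1)\sqrt B\eta$, which by \eqref{gap} is at most $2gh$. Since also $\rho\leq gh$, the variable $X_k$ is subgaussian with parameter $\sqrt5\,gh$. So the failure probability is at most $2Ke^{-1/(40h^2)}\leq2K\theta^2$.

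If $h=\max\{\mu,\rho\}/\beta_S$, then $\theta=m\epsmin/(8KM)\leq m\eta/(8KM)$. In particular $\theta\leq\eta/8\leq1/30$, and the product of the two bounds gives $2K\theta^2\leq m\eta/(120M)$.

If $h=\sqrt B\eta/\Delta_S$, then $\eta\leq R$ means that $\theta\leq\Delta_Sm/(1060KM^2)$. Also $\theta^2\leq49h^2/e$, because $e^{-s}\leq1/(es)$ for $s>0$. Therefore
\begin{align*}
2K\theta^2\leq2K\cdot\frac{\Delta_Sm}{1060KM^2}\cdot\frac{7M\eta}{\sqrt e\,\Delta_S}\leq\frac{m\eta}{120M}.
\end{align*}

(b) Now the first term of $X_k$ has modulus at most $\mu Sc(1)$ and the third vanishes, so it suffices that the second has modulus less than $\Delta'c(1)/2$. With $h=\sqrt B\eta/\Delta'$, this fails for some $k$ with probability at most $2Ke^{-1/(8h^2)}\leq2K\theta^2$. The last display applies with $\Delta'$ in place of $\Delta_S$.
\end{proof}

The second lemma is needed only for ITKrM. Step~1 of its proof is a second moment version of Tropp's decoupling argument, \cite{tr08}, using the matrix Chernoff inequality as in \cite{chda12}. The distinction between well and badly conditioned supports also appears in \cite{sc15}.

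\begin{lemma}\label{lem:proj}
If $S\leq K/(98B)$, $\mu^2S\log S\leq1/250$ and $d(\Psi,\Phi)\leq1/(32\sqrt S)$, then for every $k$ the matrix $\Pi_k=\E_kP(\Psi_I)-P(\psi_k)$ satisfies $\|\Pi_k\|\leq1/3$.
\end{lemma}

\begin{proof}
Throughout we condition on $k\in I$.

\emph{Step 1:} Let $\delta_I=\|\Phi_I^\star\Phi_I-\I\|$ and $\delta=(\E_k\delta_I^2)^{1/2}$. We claim that $\delta<1/3$. Let $J\subseteq I$ contain $k$ and, independently with probability $1/2$, each other element of $I$. Keep those entries of $\Phi_I^\star\Phi_I$ that have exactly one index in $J$, and set the others to zero. The resulting matrix has norm $\|\Phi_J^\star\Phi_{I\setminus J}\|$, and its mean given $I$ is $(\Phi_I^\star\Phi_I-\I)/2$. By Jensen's inequality,
\begin{align*}
\delta^2\leq4\,\E_k\|\Phi_J^\star\Phi_{I\setminus J}\|^2=4\,\E_k\Big\|\sum_{i\in I\setminus J}H_i\Big\|,\qquad\mbox{where}\quad H_i=\Phi_J^\star\phi_i\phi_i^\star\Phi_J.
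\end{align*}
Given $J$, the set $I\setminus J$ is a uniformly random subset of the complement of $J$, of relative size $(S-|J|)/(K-|J|)\leq S/K$. For $i\notin J$ we have $\|H_i\|\leq\mu^2S$, and $\|\sum_{i\notin J}H_i\|\leq B\|\Phi_J\|^2$. We apply Theorem~\ref{th:chernoff} given $J$ and then use $\E_k\|\Phi_J\|^2\leq1+\E_k\delta_I\leq1+\delta$, to get
\begin{align*}
\delta^2\leq4(e-1)\frac{SB}{K}(1+\delta)+4\mu^2S\log S\leq\frac{4(e-1)}{98}(1+\delta)+\frac4{250}.
\end{align*}
If $\delta\geq1/3$, then $1+\delta\leq12\delta^2$ and $1\leq9\delta^2$, so the right hand side is below $0.99\,\delta^2$. This contradiction proves the claim.

\emph{Step 2:} The matrix $\Pi_k$ is an average of the orthogonal projections $P(\Psi_I)-P(\psi_k)$, so it is positive semidefinite, and it annihilates $\psi_k$. It therefore suffices to bound $\ip{w}{\Pi_kw}=\E_k\|P(\Psi_I)w\|^2$ for unit vectors $w\perp\psi_k$.

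By Step~1 and Markov's inequality, $\delta_I>3/4$ has probability at most $16/81$. On this event we use $\|P(\Psi_I)w\|\leq1$. Otherwise the smallest singular value of $\Psi_I$ is at least $1/2-\|\Psi_I-\Phi_I\|_F\geq15/32$, and so $\|P(\Psi_I)w\|^2\leq5\|\Psi_I^\star w\|^2$. As $\ip{\psi_k}{w}=0$,
\begin{align*}
\E_k\|\Psi_I^\star w\|^2=\frac{S-1}{K-1}\|\Psi^\star w\|^2\leq\frac SK\big(2B+2\|\Psi-\Phi\|_F^2\big)\leq\frac1{49}+\frac1{512}<\frac1{44}.
\end{align*}
Altogether $\ip{w}{\Pi_kw}\leq16/81+5/44<1/3$.
\end{proof}

\section{Target Errors Beyond the Radius}\label{app:example}

The following example is not used in the proofs. It shows that Theorems~3.2 and 4.2 of \cite{sc15} need a condition relating the target error to the radius.

Take $d=K=100$, $\Phi=\I$, $S=1$, $r=0$ and $\epst=1/20$. Let $c=(a,b,0,\ldots,0)$ with $a^2+b^2=1$ and $a-b=1/N$, start at $\Psi=\Phi$, and let $N\to\infty$. For $S=1$ the two algorithms coincide. All printed hypotheses of both theorems hold for large $N$, the number of iterations is fixed, and the printed failure probabilities tend to zero.

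In the first iteration thresholding makes no errors. By the central limit theorem, the rescaled off-diagonal entries $\sqrt N\psi_i(j)$ of the first iterate converge jointly to independent non-degenerate centred Gaussians. Consequently $\psi_i(i)=1-O(1/N)$ in probability. Every signal $y$ is within $O(1/N)$ of a point $\pm(e_i+\tau e_j)/\sqrt2$ with $i\neq j$ and $\tau=\pm1$. Its two largest responses are those of $\psi_i$ and $\psi_j$, and
\begin{align*}
|\ip{\psi_i}{y}|-|\ip{\psi_j}{y}|=\tau\,\frac{\psi_i(j)-\psi_j(i)}{\sqrt2}+O(1/N)
\end{align*}
in probability. Put $s_{ij}=\signop(\psi_i(j)-\psi_j(i))=-s_{ji}$. With probability tending to one, the second iteration assigns every such signal to atom $i$ if $\tau=s_{ij}$, and to atom $j$ otherwise. By the law of large numbers, its output is within $o(1)$ of the dictionary with atoms
\begin{align*}
\psi_i^s=\frac{(K-1)e_i+\sum_{j\neq i}s_{ij}e_j}{\sqrt{K(K-1)}}.
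\end{align*}
Up to a common factor, the absolute responses of this dictionary to $e_i+s_{ij}e_j$ are $K$ for atom $i$, $K-2$ for atom $j$ and at most $2$ for the others. So it reproduces the same assignment with a fixed margin, and each of the remaining iterates is again within $o(1)$ of it. But all the vectors $\pm\psi^s_j$ are at distance at least $1/\sqrt K=2\epst$ from every $e_i$. The failure probability thus tends to one.

\end{document}
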